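\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\MAJ}{\mathrm{MAJ}}
\newcommand{\MOV}{\mathrm{MOV}}
\newcommand{\Poll}{\mathrm{Poll}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\edWP}{$(\eps,\delta)$-\textsc{Winner Prediction}\xspace}

\title{A Short Proof for Winner Prediction in District-Based Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A district-based plurality election uses the plurality rule twice: first on the votes of each district, and then on the list of district winners. Dey, Kar and Sanyal showed that if overturning the result requires altering an $\eps$ fraction of all votes, then $\OO\left(\frac{1}{\eps^4}\log\frac1\eps\log\frac1\delta\right)$ sampled votes identify the winner with probability at least $1-\delta$. We derive this theorem from one elementary lemma, used twice: in expectation, it is cheap to turn the winner of a poll into the true winner. The proof needs only a variance computation and the inequalities of Cauchy--Schwarz and Markov. It gives the slightly better bound $\OO\left(\frac{1}{\eps^4}\log\frac1\delta\right)$, for any numbers of candidates and districts, any district populations, and any fixed tie-breaking rule.
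\end{abstract}

\section{Introduction}

A pollster wants to name the winner of an election after interviewing few voters. This is hopeless when a handful of votes decides the outcome. One therefore assumes that the margin of victory, the number of votes it takes to overturn the result, is at least an $\eps$ fraction of the electorate. For a plurality election with a single district, Bhattacharyya and Dey~\cite{BD} showed that $\OO\left(\frac1{\eps^2}\log\frac1\delta\right)$ samples then suffice for error probability $\delta$, however many voters and candidates there are.

Many political elections have two levels: each district picks a winner, and the candidate carrying the most districts is elected. Here a large overall margin does not prevent individual districts from being too close to call, and the districts may differ greatly in size. Dey, Kar and Sanyal~\cite{DKS} proved that a sample whose size depends only on $\eps$ and $\delta$ is still enough. This paper gives a short, self-contained proof of their theorem.

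\subsection{Our Contribution}

We consider the following problem from~\cite{DKS}.

\begin{definition}[\edWP]
The input is a district-based election with $N$ voters, promised to have margin of victory at least $\eps N$. The task is to output its winner with probability at least $1-\delta$.
\end{definition}

The main theorem of Dey, Kar and Sanyal~\cite[Theorem~5]{DKS} solves this problem for the plurality rule with $\OO\left(\frac{1}{\eps^4}\log\frac1\eps\log\frac1\delta\right)$ samples. Our results are as follows.

\begin{enumerate}
\item We prove this theorem with the bound $\OO\left(\frac1{\eps^4}\log\frac1\delta\right)$, where the implied constant is absolute [Theorem~\ref{thm:main}].
\item The same proof gives their extension to other voting rules inside the districts [Corollary~\ref{cor:general}].
\end{enumerate}

The idea is to measure the error of a prediction by the \emph{expected number of votes that must be altered to make it come true}. In this measure, the error from sampling voters and the error from sampling districts simply add, and one lemma bounds both. The margin of victory enters only at the end: making a wrong prediction come true takes at least $\eps N$ alterations, so wrong predictions are unlikely by Markov's inequality.

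\subsection{Related Work}

The closest work is the original proof in~\cite{DKS}, whose arXiv numbering we use. It shows that the true winner keeps a lead of $\Omega(\eps k)$ among the predicted winners of the $k$ districts. For this it uses a tail bound for all vote shares at once (Theorem~3 and Lemma~1), a case analysis of the true lead (Lemma~3), a bound on the chance that a district is badly predicted (Lemma~4), and a Chernoff bound on the number of such districts (Lemma~5, which assumes $k\ge\frac{96}{\eps}\log\frac4\delta$). It then repairs the bad districts and follows the lead through the repair (Lemmas~6 and~7). Our proof establishes no lead and does not sort districts into good and bad. In particular it does not need each district poll to fail with probability $\OO(\eps)$, which was the source of the factor $\log\frac1\eps$.

We take four ideas from~\cite{DKS}: sampling in two stages, imagining that every district has been polled (Algorithm~2), altering votes so that the predicted district winners really win (Lemma~6), and handing the least populous districts to a challenger (Lemma~3). Prices on votes come from the bribery problems of Faliszewski, Hemaspaandra and Hemaspaandra~\cite{FHH}. Judging a guess by its expected shortfall is familiar from bandit problems under the name of simple regret~\cite{BMS}. The dimension-free $\ell_2$ bound for an empirical distribution is standard (see Waggoner~\cite{W}), as is amplification by repetition. Our contribution is to add up expected costs across the two levels.

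Dey, Kar and Sanyal also gave a lower bound of $\Omega\left(\frac1{\eps^4}\log\frac1\delta\right)$ for a restricted class of two-stage algorithms~\cite[Theorem~6]{DKS}. Our upper bound has the same order, although our algorithm is not literally in that class. Recently De, Kar and Sanyal~\cite{DeKS} found an adaptive algorithm that makes $\widetilde{\OO}\left(\frac1{\eps^2}\log\frac m\delta\log\frac1\delta\right)$ queries for $m$ candidates and need not know $\eps$. This is much better in $\eps$, but it grows with $m$ and is quadratic in $\log\frac1\delta$, so it does not contain the theorem considered here. Its proof is more involved, combining a structural study of optimal vote alterations, a search over scales, and a grouping of districts by population.

\section{Preliminaries}

Let $C$ be a set of $m$ candidates. Plurality looks only at first choices, so we identify a vote with the candidate it ranks first. For a nonempty list $L$ of candidates, its \emph{winner} $\MAJ(L)$ is a most frequent entry, with ties resolved by an arbitrary fixed rule.

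A district-based election $E$ consists of nonempty lists of votes $L_1,\dots,L_k$, of lengths $n_1,\dots,n_k$ with $\sum_j n_j=N$. Its winner is
\[
w=\MAJ\bigl(\MAJ(L_1),\dots,\MAJ(L_k)\bigr).
\]
The \emph{margin of victory} $\MOV(E)$ is the least number of votes whose alteration produces a winner other than $w$.

An algorithm is given the division into districts and the tie-breaking rule, but not the votes. Its \emph{sample complexity} is the largest number of votes it reads. We take $0<\eps\le1$ and $0<\delta\le\frac12$, and logarithms are natural.

\section{Winner Prediction for Plurality}

We begin with a single list. Fix an integer $l\ge1$. The following procedure reads at most $l$ entries.

\begin{algorithm}[H]
\caption{$\Poll(L)$}
\begin{algorithmic}[1]
\State If $L$ has at most $l$ entries, read them all and \textbf{return} $\MAJ(L)$.
\State Otherwise, draw $l$ entries independently and uniformly at random, and \textbf{return} a candidate drawn most often.
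\end{algorithmic}
\end{algorithm}

Suppose that each position of $L$ has a nonnegative price. For a candidate $y$, let $\cost(L,y)$ be the least total price of a set of positions such that overwriting them with $y$ makes $y$ the winner of the list.

\begin{lemma}\label{lem:poll}
If the prices sum to $A$ and $y=\Poll(L)$, then $\Ex[\cost(L,y)]\le 5A/\sqrt l$.
\end{lemma}

\begin{proof}
Let $L$ have length $n$ and winner $c$. If $n\le l$ the cost is zero, so assume $n>l$. Let $p_x$ and $q_x$ be the shares of candidate $x$ in $L$ and in the sample, and put $\Delta=\bigl(\sum_{x}(q_x-p_x)^2\bigr)^{1/2}$. Since $lq_x$ is binomial with parameters $l$ and $p_x$,
\begin{equation}\label{eq:var}
(\Ex[\Delta])^2\le\Ex[\Delta^2]=\sum_{x\in C}\frac{p_x(1-p_x)}{l}\le\frac1l .
\end{equation}

Suppose $y\ne c$, and let $t=np_c-np_y+1$. As $y$ was drawn, $np_y\ge1$, and so $t\le np_c$. Thus at least $t$ positions do not hold $y$. Overwrite the $t$ cheapest of them with $y$. Then $y$ occurs $np_c+1$ times, more than any other candidate, and wins.

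We chose the $t$ cheapest out of at least $n/2$ positions, because $p_y\le p_c$ forces $p_y\le\frac12$. So we paid at most $2tA/n$. Also, by $q_y\ge q_c$ and Cauchy--Schwarz,
\[
p_c-p_y\le(p_c-q_c)+(q_y-p_y)\le\sqrt2\,\Delta .
\]
Hence $\cost(L,y)\le 2A\left(\sqrt2\,\Delta+\frac1n\right)$, which holds trivially when $y=c$ as well. By \eqref{eq:var} and $\frac1n\le\frac1{\sqrt l}$, the expected cost is at most $2(\sqrt2+1)A/\sqrt l\le5A/\sqrt l$.
\end{proof}

\subsection{Algorithm when MOV is known}

The algorithm replaces each $\MAJ$ in the definition of $w$ by $\Poll$, and repeats. Set
\[
l=\left\lceil \frac{1600}{\eps^2}\right\rceil,\qquad R=\left\lceil 8\log\frac1\delta\right\rceil ,
\]
so that the bound in Lemma~\ref{lem:poll} is at most $\eps A/8$. Every call to $\Poll$ uses fresh randomness.

\begin{algorithm}[H]
\caption{}\label{alg:main}
\begin{algorithmic}[1]
\State Compute $z=\Poll(y_1,\dots,y_k)$, where the entry $y_j=\Poll(L_j)$ is computed only when it is first read, and is reused if it is read again.
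\State Perform step 1 independently $R$ times in all, and \textbf{return} a most frequent outcome.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
If $\MOV(E)\ge\eps N$, then the outcome $z$ of step 1 satisfies $\Pr(z\ne w)\le\frac14$.
\end{lemma}

\begin{proof}
Computing the whole list $Y=(y_1,\dots,y_k)$ in advance does not change the distribution of $z$, so suppose this is done. We alter $E$ in two stages to make $z$ its winner.
\begin{enumerate}
\item In each district $j$, alter as few votes as possible to make $y_j$ win there. By Lemma~\ref{lem:poll} with unit prices, the expected number of alterations is at most $\sum_j\eps n_j/8=\eps N/8$. The list of district winners is now $Y$.
\item Give position $j$ of $Y$ the price $n_j$, and take a set of positions attaining $\cost(Y,z)$. In those districts, replace every vote by a vote for $z$. This makes $z$ the winner of the election and takes at most $\cost(Y,z)$ alterations. By Lemma~\ref{lem:poll}, applied for each fixed $Y$, the expectation of this cost is at most $\eps N/8$.
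\end{enumerate}
The total number $T$ of alterations thus has $\Ex[T]\le\eps N/4$. If $z\ne w$, we have changed the winner, so $T\ge\eps N$. By Markov's inequality this has probability at most $\frac14$.
\end{proof}

The main theorem follows by the usual amplification.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} solves \edWP for the plurality rule with sample complexity $\OO\left(\frac1{\eps^4}\log\frac1\delta\right)$.
\end{theorem}

\begin{proof}
Each run of step 1 reads at most $l$ votes in each of at most $l$ districts, so at most $Rl^2=\OO\left(\frac1{\eps^4}\log\frac1\delta\right)$ votes are read. Let $X$ count the runs whose outcome is not $w$. The output is $w$ whenever $X<R/2$. Independence and Lemma~\ref{lem:round} give $\Ex[3^X]\le(3/2)^R$, so by Markov's inequality
\[
\Pr(X\ge R/2)\le\frac{(3/2)^R}{3^{R/2}}=\left(\frac34\right)^{R/2}\le e^{-R/8}\le\delta. \qedhere
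\]
\end{proof}

\begin{remark}
The first line of $\Poll$ is there only because of ties. Take two equal districts, one unanimous for $a$ and one for $b$, with ties going to $a$. The margin of victory exceeds $N/4$, yet the majority of an odd number of independently drawn districts is $b$ half of the time. If the margin is instead defined so that $w$ must survive every way of breaking ties, then it is enough to make $y$ a most frequent entry in Lemma~\ref{lem:poll}. One may then delete that line, the $+1$ in $t$, and the term $\frac1n$. The resulting algorithm only samples with replacement and does not need the populations.
\end{remark}

\subsection{Generalization}

Now let votes be rankings, and let the districts use a rule $r$ under which every candidate can win every district for some choice of its votes. The overall winner is still the plurality winner among the district winners. Following~\cite{DKS}, let $\chi_r(m,\alpha,\beta)$ be a number of samples that suffices, in a district of any size $n$, to name a candidate who with probability at least $1-\beta$ can be made its winner by altering at most $\alpha n$ votes. We recover~\cite[Theorem~7]{DKS}, with the constants in the arguments of $\chi_r$ made explicit.

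\begin{corollary}\label{cor:general}
For such a rule $r$, \edWP can be solved with sample complexity $\OO\left(\chi_r\left(m,\frac\eps{16},\frac\eps{16}\right)\cdot\frac1{\eps^2}\log\frac1\delta\right)$.
\end{corollary}

\begin{proof}
In Algorithm~\ref{alg:main}, compute $y_j$ with the predictor for $r$, taking $\alpha=\beta=\eps/16$. This predictor is called at most $Rl$ times. The first stage in the proof of Lemma~\ref{lem:round} alters at most $\alpha n_j+\beta n_j=\eps n_j/8$ votes of district $j$ in expectation, as before. In the second stage, replace the votes of each chosen district by any votes under which $z$ wins it. The rest of the analysis is unchanged.
\end{proof}

\section{Conclusion and Future Work}

The expected cost of making a prediction come true adds up over the two levels of a district-based election. This reduces the theorem of Dey, Kar and Sanyal to one estimate for a single poll, and saves a logarithmic factor. We do not know whether an equally short argument can reach the nearly quadratic dependence on $1/\eps$ obtained in~\cite{DeKS}, ideally with no dependence on the number of candidates.

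\end{document}
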